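\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V_+}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Rigidity of Dually Flat Planning\\ under Softmax Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The visitation measures of a resetting planning process form a dually flat manifold, and exponential-family policy classes have been conjectured to inherit this structure. We determine when a generic softmax class does. Consider a finite process with positive resets and any policy network with a linear output layer. Near a generic weight, the induced geometry is dually flat if and only if the network is locally log-linear and the transition kernel is linear in its features, up to a term that does not depend on the action. Tabular policies are the full-rank case. This disproves the conjecture, and we prove a corrected form for linear processes with bounded features on Borel spaces. The proof of necessity expands the curvature at zero temperature. The same limit gives converses for two standard hypotheses of policy gradient theory. In the absence of ties, a compatible critic that is exact for one reward on one interval of temperatures forces a finite process to be linear. Hidden convexity requires at least one weight per state when the logit differences are distinct, and it cannot hold at all weights of a finite network when they are continuously distributed.
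\end{abstract}

\section{Introduction}

Policy optimization is well understood when the policy is a table. The achievable visitation measures form a convex set, and the conditional entropy makes this set a dually flat manifold whose metric is that of the natural policy gradient~\cite{kakade,neu,muller}. Milosevic et al.~\cite{source} develop this geometry for resetting processes and use it to extend planning as inference to nonlinear free energies. An agent in a large environment cannot store a table, so the reach of the theory depends on which approximators preserve the geometry. The source identifies tabular policies and linear MDPs as two such cases. Its Conjecture~1 proposes that every sufficiently regular exponential-family policy class is another.

We show that, for finite processes and generic softmax classes, the two known cases are the only ones. The argument uses a property of every network whose last layer is linear. Scaling that layer changes the temperature of the policy and leaves the span of the gradient features fixed. As the temperature falls, the visitation probabilities separate into distinct exponential scales, and a single identity splits into many, one for each scale. Our contributions are as follows.

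\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A characterization of dual flatness} (\S\ref{sec:geometry}): in a finite process with positive resets, a softmax network is dually flat near a generic weight exactly when it is locally log-linear and the process is linear in its features (Theorem~\ref{thm:main}). Genericity is an explicit open condition on the network. None is imposed on the kernel.
\item \textbf{A resolution of the conjecture} (\S\ref{sec:geometry}): for almost every feature map of rank at least two, it fails in every such process that is not linear in the features (Corollary~\ref{cor:conj}). With a corrected natural coordinate, it holds for linear processes on Borel spaces with bounded features and uniformly positive resets (Proposition~\ref{prop:linear}).
\item \textbf{Converses for the hypotheses behind global convergence} (\S\ref{sec:opt}): barring ties, an exact compatible critic along an interval of temperatures forces a finite process to be linear (Theorem~\ref{thm:critic}), and hidden convexity forces at least one weight per state (Theorem~\ref{thm:hidden}). The latter obstruction extends to continuous states with finitely many actions. For finite processes we also characterize, without genericity, the networks whose visitation set has convex closure (Theorem~\ref{thm:convex}).
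\end{itemize}

\paragraph{Related work.}
Compatible critics go back to~\cite{sutton,kakade}. Agarwal et al.~\cite{agarwal} bound the suboptimality of the natural policy gradient by an approximation error of the critic, which vanishes for tables and for the linear MDPs of~\cite{jin}. For nonlinear utilities, global guarantees rest on hidden convexity~\cite{zhang20}, often in a local form stated as an overparametrization assumption~\cite{zhang21,barakat}. Further guarantees beyond tables appear in~\cite{bhandari,chen,lin}. These works give sufficient conditions. We ask which classes can satisfy them.

The closest converse we know is due to Weisz et al.~\cite{weisz}. They show that if the action values of \emph{all} policies are linear, then the MDP is linear once the states where the action barely matters are skipped. Theorem~\ref{thm:critic} reaches a conclusion of this kind from a single arc of policies. Theorem~\ref{thm:main} involves no reward or value function.

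Several tools are borrowed. The geometry of a divergence is due to Eguchi~\cite{eguchi}, and the Gauss equation for statistical submanifolds to Vos~\cite{vos}. Projections with widely separated weights are familiar from layered least squares~\cite{vavasis} and from tropical limits of central paths~\cite{allamigeon}. The subalgebra in Theorem~\ref{thm:convex} parallels the description of doubly autoparallel families in the simplex~\cite{nagaoka,ohara}.

\section{Softmax networks on resetting processes}\label{sec:setup}

A resetting process has states $\cS$, actions $\cA$ with $|\cA|\ge2$, and kernel
\begin{equation}
P_\rho(s'\mid s,a)=(1-\rho(s,a))P(s'\mid s,a)+\rho(s,a)\mu(s').
\end{equation}
We call the process \emph{finite} if $\cS$ and $\cA$ are finite and both the reset probability $\rho$ and the restart law $\mu$ are strictly positive. This is the setting unless we say otherwise. A policy $\pi$ then has a positive state kernel $P^\pi$, a stationary law $\nu_S^\pi>0$, and a visitation measure $\nu^\pi(s,a)=\nu^\pi_S(s)\pi(a\mid s)$. Positive policies correspond diffeomorphically to the points of
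\[
\cV=\{\nu>0:K\nu=0,\ \langle\mathbf 1,\nu\rangle=1\},\qquad
(K\nu)(s')=\nu_S(s')-\sum_{s,a}P_\rho(s'\mid s,a)\nu(s,a).
\]
The Bregman divergence of the negative conditional entropy $\varphi$ on $\cV$ is
\begin{equation}\label{eq:div}
D_\varphi(\nu\|\nu')=\sum_s\nu_S(s)\,\KL\big(\pi(\cdot\mid s)\,\|\,\pi'(\cdot\mid s)\big)=\langle\log\pi-\log\pi',\nu\rangle .
\end{equation}

\paragraph{Networks and temperature rays.}
A \emph{softmax network} has weights $\omega=(W,\zeta)\in\R^p$ and policy
\[
\pi_\omega(a\mid s)\propto\exp z_\omega(s,a),\qquad z_\omega(s,a)=\langle W,\phi_\zeta(s,a)\rangle .
\]
The hidden layers $\phi_\zeta$ are arbitrary. Output biases and separate output weights for each action fit this form. A \emph{log-linear} class is the case of fixed features. We write $\nu_\omega$ for the visitation measure of $\pi_\omega$.

Put $\beta\cdot\omega=(\beta W,\zeta)$. Then $z_{\beta\cdot\omega}=\beta z_\omega$, and we call $\beta\mapsto\beta\cdot\omega$ the \emph{temperature ray}. By the chain rule,
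\begin{equation}\label{eq:ray}
\text{the components of $\nabla z$ at $\beta\cdot\omega$ span the same space of functions for all $\beta\ne0$.}
\end{equation}

\paragraph{Linear processes.}
A function $u$ on $\cS\times\cA$ is \emph{linear in} a feature map $T$ if $u(s,a)=u_0(s)+\langle T(s,a),m\rangle$ for some $u_0$ and $m$. The process is \emph{linear in $T$} if
\begin{equation}\label{eq:linear}
P_\rho(s'\mid s,a)=P_0(s'\mid s)+\langle T(s,a),m(s')\rangle
\end{equation}
for some $P_0$ and $m$. Linear MDPs~\cite{jin} with constant $\rho$ have this form, and every process is linear in tabular features. The condition is restrictive. It forces the differences $P_\rho(\cdot\mid s,a)-P_\rho(\cdot\mid s,b)$ to span a space of dimension at most that of $T$, whereas for almost every kernel they span dimension $|\cS|-1$.

\paragraph{Generic weights.}
Given $\omega$, choose in each state a \emph{greedy} action $a_s$ of largest logit, and keep these actions fixed when the weights vary. Let $E=\{(s,a):a\ne a_s\}$. For a function $u$ and a pair $e=(s,a)\in E$, write $\hat u_e=u(s,a)-u(s,a_s)$. The \emph{gap} and the \emph{gradient feature} of $e$ are
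\[
\Delta_e=-\hat z_e\ge0,\qquad t_e=\nabla_\omega\hat z_e .
\]
We call $\omega$ \emph{generic} if the following conditions hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,itemsep=2pt]
\item The map $\omega\mapsto\hat z_\omega\in\R^E$ is smooth and of constant rank $d$ near $\omega$.
\item The gaps are positive, and $\Delta_e+\Delta_f=\Delta_{e'}+\Delta_{f'}$ only if $(e',f')$ equals $(e,f)$ or $(f,e)$. In particular, the gaps are distinct.
\item No three of the points $0$ and $t_e$, $e\in E$, lie on a line.
\end{enumerate}
The generic weights form an open set. Condition (G1) holds on a dense open subset of any region where the network is smooth. For log-linear classes with $2\le d\le|E|$ features, almost every feature map makes almost every weight generic. For the usual architecture $z_\omega(s,a)=\langle W_a,\phi_\zeta(s)\rangle$, conditions (G2) and (G3) hold for almost every $W$, provided any four or fewer of the vectors $\phi_\zeta(s)$ are linearly independent. Appendix~\ref{app:generic} verifies these claims.

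\section{Curvature of a policy class}\label{sec:geometry}

\paragraph{Induced geometry.}
Under (G1), the weights near $\omega$ trace out a $d$-dimensional submanifold of $\cV$. In a chart $w$, with $\ell=\log\pi$, the divergence \eqref{eq:div} induces the metric and dual connections~\cite{eguchi,amari}
\begin{equation}\label{eq:induced}
g_{ij}=\langle\partial_i\ell,\partial_j\nu\rangle,\qquad
\Gamma^{\mathrm e}_{ij,k}=\langle\partial_i\partial_j\ell,\partial_k\nu\rangle,\qquad
\Gamma^{\mathrm m}_{ij,k}=\langle\partial_k\ell,\partial_i\partial_j\nu\rangle .
\end{equation}
Here $g$ is the Fisher matrix of the natural policy gradient. The class is \emph{dually flat} if the curvature $R$ of $\nabla^{\mathrm e}$ vanishes, or equivalently that of $\nabla^{\mathrm m}$. This is an intrinsic condition. It does not ask the class to be affine in either chart of $\cV$, and it does not prescribe the flat coordinates.

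\paragraph{Linear processes are flat.}
The sufficient condition holds on general spaces. It is a form of the maximum causal entropy duality~\cite{ziebart}, and we record it to identify the coordinates.

\begin{proposition}[Dual charts of a linear process]\label{prop:linear}
Let $\cS,\cA$ be standard Borel and $\inf\rho>0$. Let $\pi_0$ be a policy and let $T:\cS\times\cA\to\R^d$ be bounded and centered under each $\pi_0(\cdot\mid s)$, with components that are linearly independent in $L^2(\nu^{\pi_0})$. Suppose that \eqref{eq:linear} holds with a vector $m$ of finite signed measures. Put $\pi_w=\exp(\langle w,T\rangle-\psi_w(s))\,\pi_0$ and $\Lambda=\int\psi_w\,d\nu_S^{\pi_0}$, and let $V_w$ be a bounded solution of $V_w-P^{\pi_0}V_w=\psi_w-\Lambda$. Then
\begin{equation}\label{eq:charts}
\theta(w)=w-\int V_w\,dm,\qquad \eta(w)=\int T\,d\nu^{\pi_w}
\end{equation}
are global Legendre-dual charts of the class, with $\eta=\nabla_\theta\Lambda$. On the class, $D_\varphi$ is the Bregman divergence of $\Lambda$ as a function of $\theta$, with its arguments reversed.
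\end{proposition}

\paragraph{Generic flat classes are linear.}
Our main result is the converse.

\begin{theorem}[Rigidity of dual flatness]\label{thm:main}
Let $\omega$ be a generic weight of a softmax network, and put $T=\nabla z_\omega$. In every finite resetting process, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The class is dually flat near $\omega$.
\item Near $\omega$, the restriction of $D_\varphi$ to the class is a Bregman divergence in some chart.
\item The weights near $\omega$ parametrize an open subset of the log-linear class with features $T$, and the process is linear in $T$.
\end{enumerate}
If the process is not linear in $T$, then the curvature at $\beta\cdot\omega$ is nonzero for all $\beta$ outside a bounded discrete subset of $(0,\infty)$.
\end{theorem}

The proof is in Appendix~\ref{app:curv}. The Gauss equation writes $R$ as a pairing of two second fundamental forms. The exponential one records the nonlinearity of the network and the part of the kernel that the features miss. The mixture one records products of features. At a fixed temperature the pairing sums over many normal directions, and its terms could cancel. At low temperature at most two terms share the leading scale, and (G3) keeps them from cancelling.

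\paragraph{The conjecture.}
Conjecture~1 of~\cite{source} makes two assertions about a class $\pi_w\propto\exp\langle w,T\rangle$. The first is that its visitation measures form a dually flat submanifold. The second is that $w$ and $\mathbb E_\nu[T]$ are the dual coordinates. We can say exactly when flatness holds and when $w$ is the affine coordinate.

\begin{corollary}\label{cor:conj}
Fix finite $\cS,\cA$ and $2\le d\le|\cS|(|\cA|-1)$. For almost every $T:\cS\times\cA\to\R^d$, the following hold in every finite resetting process.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The log-linear class is dually flat, everywhere or on some open set, if and only if the process is linear in $T$.
\item The parameter $w$ is $\nabla^{\mathrm e}$-affine if and only if $P_\rho(\cdot\mid s,a)$ does not depend on $a$.
\end{enumerate}
\end{corollary}

For an explicit counterexample, take states $1,2,3$ and actions $0,1$, with
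\[
T(s,0)=0,\qquad T(1,1)=(1,0),\qquad T(2,1)=(0,1),\qquad T(3,1)=(1,1).
\]
The weight $w=(-1,-3)$ has gaps $1,3,4$ and is generic. Linearity requires the effect of action $1$ in state $3$ to be the sum of its effects in states $1$ and $2$. The class is therefore curved whenever the action affects the transition in state $3$ alone. Appending independent continuous noise to the states and actions leaves $D_\varphi$ unchanged and gives an example on continuous spaces.

The conjectured coordinates fail even for tables. With two states, two actions and one logit per state, $g$ is diagonal and $g_{11}=\nu_S(1)\pi(0\mid1)\pi(1\mid1)$. If $g$ were a Hessian in $w$, we would have $\partial_2g_{11}=\partial_1g_{12}=0$. This is false once the action in state $2$ affects the transition. The exponential chart of $\cV$ is thus the log-policy modulo potential shaping and constants, as in the cotangent construction of~\cite{source}. The quotient by state-wise constants, which is also used there, is not affine in general. The dual flatness of $\cV$ itself is unaffected.

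\paragraph{Scope of the hypotheses.}
Some genericity is necessary. One-parameter classes are always flat. So are log-linear classes whose features ignore the state, since then $\Gamma^{\mathrm e}_{ij,k}=-\Cov(T_i,T_j)\sum_s\partial_k\nu_S(s)=0$. Some condition on the architecture is also necessary, because the mixtures of finitely many fixed visitation measures are flat in every process. Finally, the theorem concerns the connections induced by $D_\varphi$. Whether $g$ is Hessian for an unrelated connection is a different question, and in dimension two every analytic metric is locally so~\cite{armstrong}.

\section{Global optimality beyond tabular policies}\label{sec:opt}

Proofs of global convergence often use one of the two flat structures of $\cV$ at a time. An exact compatible critic lets the class follow the exponential direction given by the reward. Hidden convexity lets it follow the mixture direction toward the optimum. Either condition might hold in a curved class, so we treat them separately. Proofs are in Appendix~\ref{app:opt}.

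\subsection{Exact compatible critics}

For a reward $r$, define the values of one life by $Q^\pi=r+(1-\rho)PV^\pi$ and $V^\pi(s)=\sum_a\pi(a\mid s)Q^\pi(s,a)$. The compatible critic is \emph{exact at $\omega$} if
\[
Q^{\pi_\omega}(s,a)-V^{\pi_\omega}(s)=\langle v,\nabla\log\pi_\omega(a\mid s)\rangle\quad\text{for some }v\in\R^p\text{ and all }(s,a).
\]
This is the case of zero approximation error in~\cite{agarwal}. When the gaps are distinct, let $f(s)\in E$ be the \emph{runner-up} in state $s$, the pair with the smallest gap there. A superscript $\infty$ refers to the greedy policy $s\mapsto a_s$.

\begin{theorem}[Exact critics force linearity]\label{thm:critic}
In a finite resetting process, let a softmax network be differentiable at $\omega$, with positive distinct gaps, and put $T=\nabla z_\omega$. Let $r$ be a reward with $\hat Q^\infty_{f(s)}\ne0$ for every state $s$. The following are equivalent.
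\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The compatible critic is exact at $\beta\cdot\omega$ for all $\beta$ in some open subinterval of $(0,\infty)$.
\item The reward $r$, the reset probability $\rho$ and the process are linear in $T$.
\item The function $Q^\pi$ is linear in $T$ for every policy $\pi$.
\end{enumerate}
\end{theorem}

The condition on $r$ says that the top two actions of the network are never tied in value under the greedy policy. For a generic log-linear class, value-completeness for one such reward therefore already implies dual flatness.

\subsection{Hidden convexity}

Let $\pi^\star$ be any target policy, possibly deterministic, with visitation measure $\nu^\star$. We say that \emph{hidden convexity holds at $\omega$} if there are weights $\omega_\tau$ with
\begin{equation}\label{eq:hidden}
\nu_{\omega_\tau}=(1-\tau)\nu_\omega+\tau\nu^\star,\qquad \|\omega_\tau-\omega\|=O(\tau)\quad\text{as }\tau\downarrow0 .
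\end{equation}
The assumption in~\cite{zhang21,barakat} implies \eqref{eq:hidden} at every weight, with $\pi^\star$ optimal. Tabular softmax policies satisfy \eqref{eq:hidden}. The condition asks for only one direction at each weight, so counting dimensions does not exclude a small network.

\begin{theorem}[The size of a hidden convex network]\label{thm:hidden}
Let $\cS$ be standard Borel, $\cA$ finite and $\inf\rho>0$. Let a softmax network with $p$ weights be differentiable at $\omega$ for $\mu$-almost every state.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Suppose \eqref{eq:hidden} holds at $n\cdot\omega$ for all integers $n\ge1$. Then, outside a $\mu$-null set of states, the gaps of the pairs with $\pi^\star(a\mid s)>0$ take at most $p$ distinct positive values.
\item Suppose each difference $z_\omega(s,a)-z_\omega(s,b)$ with $a\ne b$ has an atomless law under $\mu$. Then \eqref{eq:hidden} fails at $n\cdot\omega$ for some integer $n\ne0$, whatever the target.
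\item Suppose the process is finite, the numbers $|z_\omega(s,a)-z_\omega(s,b)|$ indexed by $(s,\{a,b\})$ are nonzero and distinct, and \eqref{eq:hidden} holds at $\beta\cdot\omega$ for all $\beta$ in some open subinterval of $(0,\infty)$. Then $p\ge|\cS|$. If $\pi^\star$ is positive, the Jacobian of $\hat z$ at $\omega$ has the tabular rank $|\cS|(|\cA|-1)$.
\end{enumerate}
\end{theorem}

Convexity of the whole visitation set can be characterized with no assumption of smoothness or genericity. Write $\nu^z$ for the visitation measure of the logit $z$, so that $\nu^0$ belongs to the uniform policy. We identify $\R^{\cS}$ with the functions of the state alone.

\begin{theorem}[Convex classes are tables with tied entries]\label{thm:convex}
In a finite resetting process, the set $\{\nu_\omega:\omega\in\R^p\}$ of a softmax network has convex closure if and only if there is a partition of $\cS\times\cA$ with the following property. If $\mathcal C$ is the space of functions that are constant on its cells, then
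\[
\overline{\{z_\omega:\omega\in\R^p\}+\R^{\cS}}=\mathcal C+\R^{\cS}
\qquad\text{and}\qquad \nu^z/\nu^0\in\mathcal C\ \text{ for all }z\in\mathcal C .
\]
\end{theorem}

\subsection{Interpretation in theoretical neuroscience}

Milosevic et al.\ ask whether neural circuits realize the visitation geometry. Suppose that actions in a finite task are selected by a generic softmax readout of a population code. By Theorem~\ref{thm:main}, the geometry is exactly flat only if the effect of an action on the next state is a linear function of the gradient features. The representation used for choice would then also have to support a linear model of the consequences of choice. This is a constraint on models of such circuits. It does not show that the brain satisfies it.

\section{Conclusion}

For finite resetting processes and generic softmax networks, dual flatness is equivalent to a locally log-linear policy acting in a process that is linear in the same features. The conjectured extension to all exponential-family policies is therefore false, while for linear processes it holds with the coordinate \eqref{eq:charts}. Barring ties, exact compatible critics and hidden convexity are similarly confined to linear processes and to networks with at least one weight per state.

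These results concern exact identities. They do not rule out small curvature, small critic error, or convergence for other reasons. We have not classified the flat classes with non-generic features, nor those on continuous spaces.

\appendix

\section{Details on the Curvature}\label{app:curv}

\subsection{Generic weights}\label{app:generic}

The rank of a Jacobian is bounded and lower semicontinuous, so it is locally constant on a dense open set. This gives the claim about (G1). For the other claims, it suffices to treat each of the finitely many choices of actions $(a_s)$.

In a log-linear class the vectors $t_e=\hat T_e\in\R^d$ vary freely with $T$. When $2\le d\le|E|$, the following events each lie in a proper algebraic set of feature maps: the $t_e$ fail to span $\R^d$; condition (G3) fails; or $t_e+t_f=t_{e'}+t_{f'}$ nontrivially. Outside these sets, (G2) can fail only on finitely many hyperplanes of weights.

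For $z_\omega(s,a)=\langle W_a,\phi_\zeta(s)\rangle$, the $W$-block of $t_{(s,a)}$ is $(\delta_a-\delta_{a_s})\otimes\phi_\zeta(s)$. A linear relation among four or fewer of these blocks splits by state, and within one state the vectors $\delta_a-\delta_{a_s}$ are independent. So there is no nontrivial relation. Hence (G3) holds, and (G2) can fail only on finitely many hyperplanes in $W$.

\subsection{Dual charts of a linear process}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\rho_0=\inf\rho$ and write $P^\pi=\rho_0\mathbf 1\mu+L^\pi$. The kernel $L^\pi$ is nonnegative with mass $1-\rho_0$, and $\nu^\pi_S=\rho_0\,\mu\sum_{n\ge0}(L^\pi)^n$. Since $T$ is bounded, this series shows that $\nu_w=\nu^{\pi_w}$ is smooth in total variation and equivalent to $\nu^{\pi_0}$. The function $V_w=\sum_n(L^{\pi_0})^n\psi_w$ is smooth in $w$ and solves the stated Poisson equation. Other bounded solutions differ from it by a constant.

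Averaging \eqref{eq:linear} under $\pi_0$ gives $P_0=P^{\pi_0}$. Comparing total masses then gives $m(\cS)=0$, so the constant does not affect $\theta$. Moreover $P_\rho V_w-V_w=\Lambda-\psi_w+\langle T,\int V_w\,dm\rangle$, and hence
\[
\log\frac{d\pi_w}{d\pi_0}=\langle\theta(w),T\rangle-\Lambda(w)+(P_\rho V_w-V_w).
\]
The last term integrates to zero against every visitation measure. With primes denoting values at $w'$, it follows that
\begin{equation}\label{eq:breg}
D_\varphi(\nu_w\|\nu_{w'})=\Lambda'-\Lambda-\langle\eta,\theta'-\theta\rangle .
\end{equation}
The components of $T$ are centered and independent. Therefore $g=\mathbb E_{\nu_w}\Cov_{\pi_w}(T)$ is positive definite, and \eqref{eq:breg} is positive for $w\ne w'$. The mixed derivative of \eqref{eq:breg} gives $g=(\partial_w\eta)^\top\partial_w\theta$, so both maps are local diffeomorphisms. The symmetrized divergence is $\langle\theta-\theta',\eta-\eta'\rangle$, so both are injective. Finally, \eqref{eq:breg} is minimal at $\theta'=\theta$, which gives $\eta=\nabla_\theta\Lambda$.
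\end{proof}

\subsection{The Gauss equation in log-odds}

From here on the process is finite. For any policy put
\[
N^\pi=(I-P^\pi+\mathbf 1\mu^\top)^{-1}.
\]
The inverse exists. Indeed, pairing a null vector $V$ with $\nu_S^\pi$ gives $\mu^\top V=0$, so $V$ is harmonic, hence constant, hence zero. Both $N^\pi$ and $(\nu^\pi_S)^\top=\mu^\top N^\pi$ are smooth on the closed set of all policies.

The log-odds $\xi=\widehat{\log\pi}=\widehat{\log\nu}$ form a global chart $\cV\to\R^E$, and $\xi=\hat z$ for a softmax policy. Let $w\mapsto\xi(w)$ parametrize a $d$-dimensional submanifold. Write $J$ for the Jacobian and $t_e\in\R^d$ for its rows, and put $t_{(s,a_s)}=0$. For a network, an injective linear map takes these rows to the gradient features of \S\ref{sec:setup}. Condition (G3) and the space $\im J$ are therefore the same for both.

Let $H(s)=\Cov_{a\sim\pi(\cdot\mid s)}(t_{(s,a)})$ and $c_s=\nabla_w\log\nu(s,a_s)$. Let $\hat P$ be the $E\times\cS$ matrix with rows $P_\rho(\cdot\mid s,a)-P_\rho(\cdot\mid s,a_s)$. For $e=(s,a)$ define the symmetric $d\times d$ matrices
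\begin{equation}\label{eq:AB}
\mathsf A_e=\nabla^2\xi_e-(\hat PN^\pi H)_e,\qquad
\mathsf B_e=\nabla^2\xi_e+t_et_e^\top+t_ec_s^\top+c_st_e^\top .
\end{equation}
Let $F$ be the $E\times E$ matrix with $\hat u^\top F\hat v=\sum_s\nu_S(s)\Cov_{\pi(\cdot\mid s)}(u,v)$. Inverting the multinomial covariance in each state gives, for $e=(s,a)$ and $f=(s',a')$,
\begin{equation}\label{eq:Finv}
(F^{-1})_{ef}=\frac{\mathbf 1[e=f]}{\nu(e)}+\frac{\mathbf 1[s=s']}{\nu(s,a_s)} .
\end{equation}
For $d\times d$ matrices put $(X\wedge Y)_{ijkl}=X_{jk}Y_{il}-X_{ik}Y_{jl}$.

\begin{lemma}[Gauss equation]\label{lem:gauss}
Let $C$ have full row rank and $\ker C=\im J$, and put $\Omega=(CF^{-1}C^\top)^{-1}$. Then $R_{ijkl}=g(R(\partial_i,\partial_j)\partial_k,\partial_l)$ is given by
\[
R=\sum_{e,f}\Omega_{ef}\,(C\mathsf A)_e\wedge(C\mathsf B)_f ,
\]
where $e$ and $f$ run over the rows of $C$.
\end{lemma}

\begin{proof}
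For a function $u$ on $\cS\times\cA$, put $\bar u(s)=\sum_a\pi(a\mid s)u(s,a)$ and $V=N^\pi\bar u$. The function $u+P_\rho V-V-\mu^\top V$ has mean zero under each $\pi(\cdot\mid s)$. It pairs with every $\delta\in\ker K\cap\ker\mathbf 1^\top$ as $u$ does. Hence
\begin{equation}\label{eq:pair}
\langle u,\delta\rangle=(\hat u+\hat PN^\pi\bar u)^\top F\,\widehat{(\delta/\nu)} .
\end{equation}
For $u=\partial_j\ell$ we have $\bar u=0$, and the left vector is the column $J_j$. For $u=\partial_j\partial_k\ell$ we have $\bar u=-H_{jk}$, and the left vector is $\mathsf A_{jk}\in\R^E$. For $\delta=\partial_l\nu$ the right vector is $J_l$. For $\delta=\partial_i\partial_l\nu$ it is $\mathsf B_{il}$, because
\[
\frac{\partial_i\partial_l\nu}{\nu}=\partial_i\partial_l\log\nu+\partial_i\log\nu\,\partial_l\log\nu,\qquad \nabla\log\nu(s,a)=t_{(s,a)}+c_s .
\]
Duality of the connections gives $g(\nabla^{\mathrm e}_i\nabla^{\mathrm e}_j\partial_k,\partial_l)=\partial_i\Gamma^{\mathrm e}_{jk,l}-g(\nabla^{\mathrm e}_j\partial_k,\nabla^{\mathrm m}_i\partial_l)$. By \eqref{eq:induced} and \eqref{eq:pair}, this equals
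\[
\langle\partial_i\partial_j\partial_k\ell,\partial_l\nu\rangle+\mathsf A_{jk}^\top\big(F-FJ(J^\top FJ)^{-1}J^\top F\big)\mathsf B_{il}.
\]
The matrix in parentheses equals $C^\top\Omega C$, since both vanish on $\im J$ and agree with $F$ on the complementary space $\im(F^{-1}C^\top)$. Antisymmetrizing in $i,j$ removes the first term and gives the formula.
\end{proof}

\subsection{The low-temperature expansion}

Fix a generic $\omega$ and a chart $w\mapsto\xi(w)$ of the class with $\xi(0)=\hat z_\omega$. Near $\beta\cdot\omega$ we use the chart $w\mapsto\beta\,\xi(w/\beta)$. At $w=0$ its value is $-\beta\Delta$, its Jacobian $J$ does not depend on $\beta$, and its Hessian is $\nabla^2\xi(0)/\beta$. Let $R(\beta)$ be the curvature at that point. By Lemma~\ref{lem:gauss} it is real-analytic on $(0,\infty)$.

Scan $E$ in order of increasing gap, and keep a pair whenever its row of $J$ is independent of the rows already kept. This gives a set $\mathcal B$ of $d$ pairs. Every $e\in E'=E\setminus\mathcal B$ has an expansion
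\[
t_e=\sum_{b\in\mathcal B}\alpha_{eb}t_b,\qquad \alpha_{eb}=0\ \text{ unless }\Delta_b<\Delta_e .
\]
Let $C$ have the rows $\delta_e-\sum_b\alpha_{eb}\delta_b$ for $e\in E'$. It has full row rank and kernel $\im J$. Define
\[
\kappa_e=(C\nabla^2\xi(0))_e,\qquad y_e=(C\hat P)_eN^\infty,\qquad q_e=t_et_e^\top-\sum_b\alpha_{eb}t_bt_b^\top .
\]
All $\kappa_e$ vanish exactly when the second derivatives of $\xi$ at $0$ lie in $\im J$. All $y_e$ vanish exactly when the columns of $\hat P$ lie in $\im J$, which means that the process is linear in $T$. If $E'$ is empty, both statements hold and $R=0$.

\begin{lemma}\label{lem:rank}
Each $q_e$ has rank at least two. Consequently, for each nonzero $x\in\R^d$ the array $x_j(q_e)_{il}-x_i(q_e)_{jl}$ is nonzero, and $X\wedge q_e\ne0$ for each nonzero matrix $X$.
\end{lemma}

\begin{proof}
By (G3), the vector $\alpha=(\alpha_{eb})_b$ has $n\ge2$ nonzero entries. In the basis $(t_b)$, the matrix of $q_e$ is $\alpha\alpha^\top-\operatorname{diag}\alpha$, which has rank at least $n-1$. If $n=2$, the nonzero block has determinant $\alpha_1\alpha_2(1-\alpha_1-\alpha_2)$. This vanishes only if $t_e$ lies on the line through the two basis points, which (G3) excludes. For the second claim, the array vanishes only if every column of $q_e$ is a multiple of $x$. For the third, take for $x$ a nonzero column of $X$.
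\end{proof}

\begin{lemma}[Curvature at low temperature]\label{lem:low}
If some $\kappa_e$ or some $y_e$ is nonzero, then $R(\beta)\ne0$ for all large $\beta$.
\end{lemma}

\begin{proof}
Put $x_e=\exp(-\beta\Delta_e)$, and let $\beta\to\infty$. For $e=(s,a)$ we have $\nu(e)=x_e(\sigma_e+o(1))$, where $\sigma_e=\nu^\infty_S(s)>0$. We expand the three factors in Lemma~\ref{lem:gauss}.

\emph{The normal metric.} By \eqref{eq:Finv}, $CF^{-1}C^\top=D^{-1}+Y$, where $D=\operatorname{diag}(\nu(e))_{e\in E'}$ and
\[
Y_{ef}=\sum_{b\in\mathcal B}\frac{\alpha_{eb}\alpha_{fb}}{\nu(b)}+O(1).
\]
If $\alpha_{fb}\ne0$, then $\Delta_b<\Delta_f$, so $\nu(f)/\nu(b)\to0$. Hence $YD\to0$ and $\Omega=D(I+YD)^{-1}$, which gives
\begin{equation}\label{eq:Omega}
\Omega_{ef}=\nu(e)\big(\mathbf 1[e=f]+o(1)\big).
\end{equation}

\emph{The mixture factor.} The probability $\nu(s,a_s)$ is a smooth positive function of $(x_e)_{e\in E}$ up to $x=0$, and $\nabla_wx_e=x_et_e$. Hence $c_s\to0$, and \eqref{eq:AB} gives
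\begin{equation}\label{eq:CB}
(C\mathsf B)_e\to q_e .
\end{equation}

\emph{The exponential factor.} The runner-up dominates the other non-greedy actions in its state, so $H(s)=x_{f(s)}\big(t_{f(s)}t_{f(s)}^\top+o(1)\big)$. The resolvent identity gives
\[
N^\pi H=N^\infty\big(H+(P^\pi-P^\infty)N^\pi H\big).
\]
Row $s$ of $P^\pi-P^\infty$ is $O(x_{f(s)})$, and $N^\pi H\to0$. For every fixed row vector $\lambda$ we therefore have
\begin{equation}\label{eq:NH}
\lambda N^\pi H=\sum_s(\lambda N^\infty)(s)\,x_{f(s)}\big(t_{f(s)}t_{f(s)}^\top+o(1)\big).
\end{equation}
Each error term carries the coefficient $(\lambda N^\infty)(s)$, so it is absent when that coefficient is zero. We apply this to $(C\mathsf A)_e=\kappa_e/\beta-(C\hat P)_eN^\pi H$.

\emph{The leading scale.} Substituting \eqref{eq:Omega}--\eqref{eq:NH} into Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:expansion}
\begin{split}
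R(\beta)={}&\sum_{e:\,\kappa_e\ne0}\frac{x_e}{\beta}\big(\sigma_e\,\kappa_e\wedge q_e+o(1)\big)\\
&-\sum_{e,s:\,y_e(s)\ne0}x_ex_{f(s)}\big(\sigma_ey_e(s)\,(t_{f(s)}t_{f(s)}^\top)\wedge q_e+o(1)\big).
\end{split}
\end{equation}
By hypothesis there is at least one term, and by Lemma~\ref{lem:rank} every displayed coefficient is nonzero. Any two of the scales $x_e/\beta$ and $x_ex_{f(s)}$ are either equal or have a ratio that tends to $0$ or $\infty$. It remains to show that the coefficients at the largest scale do not sum to zero.

A scale in the first sum belongs to one term only. By (G2), a scale $x_ex_f$ in the second sum belongs to at most two terms, which differ by exchanging $e$ and $f$. If there are two, their total coefficient is
\[
\gamma\,(t_ft_f^\top)\wedge q_e+\gamma'\,(t_et_e^\top)\wedge q_f,\qquad \gamma,\gamma'\ne0,\quad e\ne f .
\]
By (G3) there is a vector $v$ with $\langle t_e,v\rangle=0$ and $\langle t_f,v\rangle=1$. Contracting the index $k$ with $v$ removes the second summand and leaves $\gamma\big((t_f)_j(q_e)_{il}-(t_f)_i(q_e)_{jl}\big)$. This is nonzero by Lemma~\ref{lem:rank}.
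\end{proof}

\subsection{Rigidity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (c)$\Rightarrow$(b), apply Proposition~\ref{prop:linear} with $\pi_0$ uniform and a basis of the centered features. For (b)$\Rightarrow$(a), one of the two connections of a Bregman divergence has vanishing coefficients in its chart.

Assume (a). Choose a connected neighborhood $U$ of $\omega$, consisting of generic weights, whose image in $\R^E$ is a submanifold on which $R$ vanishes. Fix any $\omega'\in U$. For $\beta$ near $1$ the weight $\beta\cdot\omega'$ lies in $U$, so the function $R(\beta)$ of this ray vanishes near $1$. By analyticity it vanishes on $(0,\infty)$. Lemma~\ref{lem:low} shows that all $\kappa_e$ and $y_e$ vanish at $\omega'$.

Taking $\omega'=\omega$ shows that the process is linear in $T$. Since the $\kappa_e$ vanish at every $\omega'\in U$, the image of $U$ has zero Euclidean second fundamental form. It is therefore open in the affine space $\hat z_\omega+\im J$. The vector $\hat z_\omega$ is the velocity of the temperature ray, so it lies in $\im J$. The affine space is thus $\im J$, the set of log-odds of the log-linear class with features $T$. This proves (c).

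If the process is not linear in $T$, then some $y_e$ is nonzero at $\omega$. The analytic function $R(\beta)$ is then nonzero for large $\beta$, so its zeros are isolated and bounded above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
By Appendix~\ref{app:generic}, for almost every $T$ the parameter $w$ is a chart and the generic weights are dense. Part (i) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:linear}.

For (ii), equation \eqref{eq:pair} gives $\Gamma^{\mathrm e}_{jk,l}=-(\hat PN^\pi H_{jk})^\top FJ_l$ in the chart $w$. This vanishes if $\hat P=0$. Conversely, if it vanishes identically, then the class is flat, so $\hat P=JM$ for some $d\times\cS$ matrix $M$. Since $J^\top FJ$ is invertible, $MN^\pi H=0$ at every weight. Apply \eqref{eq:NH} to each row of $M$ along the ray of a generic weight. The scales $x_{f(s)}$ are distinct and $t_{f(s)}\ne0$, so $MN^\infty=0$. Hence $\hat P=0$.
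\end{proof}

\section{Details on Global Optimality}\label{app:opt}

\subsection{Exact compatible critics}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
Put $G=(1-\rho)P=P_\rho-\rho\mu$. Under (b), both $r$ and $G$ are linear in $T$, and hence so is $Q^\pi=r+GV^\pi$. This gives (c). Let $J$ be the Jacobian of $\hat z$ at $\omega$, and let a superscript $\beta$ refer to the policy $\pi_{\beta\cdot\omega}$. Advantages and scores are both centered under the policy. By \eqref{eq:ray}, exactness at $\beta\cdot\omega$ is therefore equivalent to $\hat Q^\beta\in\im J$. In particular (c) implies (a).

Assume (a), and choose $C$ with $\ker C=\im J$. The function $C\hat Q^\beta=C\hat r+C\hat GV^\beta$ is analytic in $\beta$. It vanishes on an interval, hence for all $\beta>0$ and in the limit $\beta\to\infty$. Thus $\lambda(V^\beta-V^\infty)=0$ for every row $\lambda$ of $C\hat G$.

Let $G^\infty$ be the matrix with rows $G(\cdot\mid s,a_s)$. The Bellman equations give
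\[
\big((I-G^\infty)(V^\beta-V^\infty)\big)(s)=V^\beta(s)-Q^\beta(s,a_s)=\exp(-\beta\Delta_{f(s)})\big(\hat Q^\infty_{f(s)}+o(1)\big).
\]
The matrix $I-G^\infty$ is invertible because $\rho>0$. With $y=\lambda(I-G^\infty)^{-1}$ we obtain
\[
\sum_sy(s)\exp(-\beta\Delta_{f(s)})\big(\hat Q^\infty_{f(s)}+o(1)\big)=0 .
\]
If $y\ne0$, the state in its support with the smallest runner-up gap dominates this sum, which is impossible since $\hat Q^\infty_{f(s)}\ne0$. Hence $C\hat G=0$, and then $C\hat r=0$. So $G$ and $r$ are linear in $T$, and therefore so are $\rho=1-G\mathbf 1$ and $P_\rho=G+\rho\mu$.
\end{proof}

\subsection{Hidden convexity}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
\emph{Part (i).} Let $\pi_n$ and $\nu_n$ belong to the weight $n\cdot\omega$. Let $h_n$ and $h^\star$ be the densities, with respect to $\mu$, of the absolutely continuous parts of the state marginals of $\nu_n$ and $\nu^\star$. Each is at least $\rho_0=\inf\rho$ and has integral at most one. By Markov's inequality and the Borel--Cantelli lemma, $\mu$-almost every $s$ satisfies
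\begin{equation}\label{eq:bc}
\rho_0\le h_n(s)\le n^2\quad\text{for all large }n .
\end{equation}
Define the likelihood ratio
\[
X_n(s,a)=\frac{h^\star(s)\,\pi^\star(a\mid s)}{h_n(s)\,\pi_n(a\mid s)} .
\]
For $\mu$-almost every $s$, the policy of $(1-\tau)\nu_n+\tau\nu^\star$ is proportional to $\pi_n(a\mid s)\big(1-\tau+\tau X_n(s,a)\big)$. In \eqref{eq:hidden} at the weight $n\cdot\omega$, choose a sequence $\tau\to0$ along which $(\omega_\tau-n\cdot\omega)/\tau$ converges. Differentiating the log-odds along this sequence and using \eqref{eq:ray}, we find $v_n\in\R^p$ with
\begin{equation}\label{eq:tangent}
X_n(s,a)-X_n(s,b)=\langle v_n,\nabla z_\omega(s,a)-\nabla z_\omega(s,b)\rangle\qquad\text{for all }a,b .
\end{equation}
Only countably many null sets are involved, so \eqref{eq:bc} and \eqref{eq:tangent} hold for all $n$ outside a single null set.

Suppose that outside this set there are $p+1$ pairs $e_i=(s_i,a_i)$ with $\pi^\star(a_i\mid s_i)>0$ and distinct positive gaps. Their gradient features satisfy a nontrivial relation $\sum_i\gamma_it_{e_i}=0$. By \eqref{eq:tangent},
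\[
\sum_i\gamma_i\big(X_n(s_i,a_i)-X_n(s_i,a_{s_i})\big)=0\qquad\text{for all }n .
\]
A greedy action has probability at least $1/|\cA|$, so $X_n(s_i,a_{s_i})$ is bounded in $n$. By \eqref{eq:bc}, $X_n(s_i,a_i)=\exp(n\Delta_{e_i}+O(\log n))$. The term with the largest gap among those with $\gamma_i\ne0$ dominates the sum, a contradiction.

\emph{Part (ii).} Suppose that \eqref{eq:hidden} holds for all $n\ne0$, and apply (i) to $\omega$ and to $(-1)\cdot\omega$. In almost every state the logits are distinct. An action used by $\pi^\star$ cannot then have both the largest and the smallest logit, so it has a positive gap under one of the two weights. In almost every state, some logit difference therefore lies in a fixed finite set. This contradicts atomlessness.

\emph{Part (iii).} Now $X_\beta=\nu^\star/\nu_{\beta\cdot\omega}$ is analytic in $\beta\in\R$. The derivation of \eqref{eq:tangent} shows that $\hat X_\beta\in\im J$ on an interval, where $J$ is the Jacobian of $\hat z$ at $\omega$. So this holds for all real $\beta$. Every linear relation among the rows $t_e$ of $J$ is therefore a relation among the functions $\beta\mapsto(\hat X_\beta)_e$.

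If $\pi^\star(a\mid s)>0$ for $e=(s,a)\in E$, then $(\hat X_\beta)_e$ grows like a positive multiple of $\exp(\beta\Delta_e)$ as $\beta\to\infty$. These rates are distinct. For positive $\pi^\star$, all rows of $J$ are therefore independent.

For general $\pi^\star$, pick one pair of $E$ in each state, choosing one that $\pi^\star$ uses whenever possible. In the remaining states $\pi^\star$ plays $a_s$ surely, and $(\hat X_\beta)_e=-X_\beta(s,a_s)$. This function is bounded as $\beta\to\infty$. As $\beta\to-\infty$ its magnitude grows at the exponential rate $\max_az_\omega(s,a)-\min_az_\omega(s,a)$, and these rates are distinct. In a linear relation among the chosen functions, the limit $\beta\to\infty$ forces the coefficients of the first kind to vanish. The limit $\beta\to-\infty$ does the same for the second kind. Hence $J$ has $|\cS|$ independent rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
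Let $L$ be the closure of $\{z_\omega\}+\R^{\cS}$. It is closed under multiplication by real scalars. The map $z\mapsto\nu^z$ induces a diffeomorphism $\R^{\cS\times\cA}/\R^{\cS}\to\cV$, with inverse $\nu\mapsto\log(\nu/\nu^0)$. Hence $\mathcal M=\{\nu^z:z\in L\}$ is the intersection of $\cV$ with the closure of the visitation set, and it is dense in that closure. One of the two is convex exactly when the other is.

Suppose that $\mathcal M$ is convex. For $z,z'\in L$ and $\beta\ne0$,
\[
\frac2\beta\log\frac{\nu^{\beta z}+\nu^{\beta z'}}{2\nu^0}\in L .
\]
As $\beta\to0$ this converges to $z+z'$ plus a function of the state. So $L$ is a linear space.

Take $\nu_1,\dots,\nu_k\in\mathcal M$, with repetitions allowed, and put $u_i=\nu_i/\nu^0-1$. By convexity, $\log(1+\sum_i\tau_iu_i)\in L$ for all small $\tau_i\ge0$. The mixed derivative in $\tau_1,\dots,\tau_k$ at $0$ is a nonzero multiple of $u_1\cdots u_k$, so this product lies in $L$. Thus $L$ contains the unital algebra $\mathcal C$ generated by the ratios $\nu/\nu^0$ with $\nu\in\mathcal M$. A unital algebra of functions on a finite set consists of all functions constant on the cells of a partition. It therefore contains $\log(\nu^z/\nu^0)$ for each $z\in L$, and this differs from $z$ by a function of the state. Hence $L=\mathcal C+\R^{\cS}$, and $\nu^z/\nu^0\in\mathcal C$ by construction.

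Conversely, the two stated conditions give $\mathcal M=\{\nu\in\cV:\nu/\nu^0\in\mathcal C\}$, which is convex.
\end{proof}

\end{document}
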